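# Gaussian Conditional Independence Structures That No Discrete Distribution Can Realize

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional independence structures are studied mainly for regular Gaussian vectors and for random variables with finite ranges. Studený (2005) asked whether every structure of the first kind is also of the second kind. We show that the answer is no. Five variables suffice to rule out all strictly positive discrete distributions, and 23 suffice to rule out all discrete distributions. More generally, every regular Gaussian vector has a regular Gaussian extension whose conditional independences force the original variables to be mutually independent in any discrete distribution. Our examples lie on spurious components of Gaussian constraint systems, that is, on solution sets that avoid the identity matrix.

## 1 Introduction

Reasoning about conditional independence means deducing further independences from ones that are known to hold. Graphical models and constraint-based causal discovery both depend on such deductions. Which deductions are valid depends on the class of distributions considered, and the two standard classes are the regular Gaussian and the discrete distributions.

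Gaussians obey rules that discrete variables can violate. For instance, pairwise independent Gaussians are mutually independent. In the other direction, Studený (2005, Chapter 9) asked the following question: given a regular Gaussian vector, is there always a discrete vector with exactly the same conditional independences? A positive answer would mean that every inference rule proved for discrete variables may also be applied to Gaussian data.

In this paper, we answer the question negatively. Our examples are related to an idea that Van Ommen (2024) uses to compare linear structural equation models. He describes a model through linear systems whose determinants equal 1 at the identity matrix. The resulting constraints may have unwanted solutions, even positive definite ones, but these *spurious components* lie where a determinant vanishes. They therefore miss the identity and cannot contain any graphical model.

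For model comparison, this shows that spurious components are harmless. For our question, they can contain a counterexample, whereas the structures that come from graphs are known to be discrete. We give five independence statements with a positive definite spurious component, and show that strictly positive discrete distributions have no counterpart to it. To deal with zeros, we then carry the property of having full support from the identity matrix to any given correlation, in finitely many steps.

Section 1.1 discusses related work, and Section 2 introduces the five statements. Section 3 proves the main results. In Section 4, we show that the answer becomes positive if probabilities may be complex or if independences need only hold approximately. Section 5 gives the example on 23 variables, and Sections 6 and 7 contain a discussion and the conclusion. Two covariance computations are in Appendix A.

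### 1.1 Related Work

The structures defined by directed acyclic graphs have both Gaussian and discrete realizations (Geiger and Pearl, 1990; Meek, 1995). On four variables, the discrete structures were classified in work completed by Matúš (1999), and the regular Gaussian ones by Lněnička and Matúš (2007). Boege (2025) studies when discrete variables obey the Gaussian rules of intersection and composition. To our knowledge, Studený's question has remained open, also when the discrete distribution is required to be strictly positive.

The usual source of inference rules cannot settle it. Chan (2003) shows that balanced linear information inequalities hold for discrete variables exactly when they hold for continuous ones. A rule that separates the two classes must therefore be essentially conditional in the sense of Kaced and Romashchenko (2013).

Several of our tools have precedents. Constraint ideals whose spurious components avoid the identity were introduced by Van Ommen and Drton (2022), who call them *$I$-primary*. Our comparison of extreme likelihood ratios is related to the contraction theorem of Birkhoff (1957). Arguments about supports are familiar from database dependencies (see Studený, 1992) and from Kaced et al. (2018).

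## 2 Preliminaries

Let $\xi=(\xi_i)_{i\in N}$ be a random vector with $N$ finite. Its *conditional independence structure* is the set of triples $(J,K,L)$ of disjoint subsets of $N$ for which $\xi_J\perp\xi_K\mid\xi_L$. A vector *realizes* a structure if it satisfies those statements and no others.

Following Studený, we call a vector *discrete* if every coordinate has a finite range. The sizes of the ranges are unrestricted, and values of probability zero are discarded. We write $p$ for all marginal and conditional mass functions. A pair $(S,T)$ of discrete variables is *full* if $p(s,t)>0$ for all values $s$ of $S$ and $t$ of $T$.

A Gaussian vector is *regular* if its covariance matrix $\Sigma$ is positive definite. We take all Gaussians to be centred, and write $\sigma_{uv\cdot w}$ for the conditional covariance of $u$ and $v$ given $w$. In a regular Gaussian vector, $\xi_J\perp\xi_K\mid\xi_L$ holds iff the $(J,K)$ block of $(\Sigma_{J\cup K\cup L})^{-1}$ vanishes. For three variables of unit variance, $u\perp v\mid w$ holds iff $\sigma_{uv}=\sigma_{uw}\sigma_{wv}$.

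We enlarge Gaussian vectors by the standard operation of *gluing* (see e.g. Boege, 2023). Let $\xi$ be regular, and let $W$ be a tuple of linearly independent linear forms in $\xi$. Suppose a regular Gaussian vector $(W',\zeta')$ is given in which $W'$ has the same law as $W$. Write $\zeta'=CW'+\epsilon'$ with $\epsilon'$ independent of $W'$. Now set $\zeta=CW+\epsilon$, where $\epsilon$ is a copy of $\epsilon'$ that is independent of $\xi$. Then $(\xi,\zeta)$ is regular, $(W,\zeta)$ has the given law, and $\zeta\perp\xi\mid W$.

### 2.1 Five Statements with a Spurious Component

We will study the statements

$$
Y\perp Z\mid X,\qquad X\perp A\mid YZ,\qquad X\perp B\mid YZ,\qquad X\perp Y\mid A,\qquad X\perp Z\mid B. \tag{1}
$$

They hold on the set $\mathcal M_0$ of positive definite matrices in which $X$ is uncorrelated with all other variables and $\sigma_{YZ}=0$. Define

$$
D(\Sigma)=\sigma_{YY\cdot A}\,\sigma_{ZZ\cdot B}-\sigma_{YZ\cdot A}\,\sigma_{YZ\cdot B},
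$$

and note that $D(I)=1$.

**Lemma 1.** *If a regular Gaussian vector satisfies (1), then $\Sigma\in\mathcal M_0$ or $D(\Sigma)=0$.*

*Proof.* Write $X=\lambda_YY+\lambda_ZZ+\epsilon$ with $\epsilon$ uncorrelated with $Y$ and $Z$. By the second and third statements, $\epsilon$ is also uncorrelated with $A$ and $B$. The last two statements then read

$$
\begin{bmatrix}\sigma_{YY\cdot A}&\sigma_{YZ\cdot A}\\ \sigma_{YZ\cdot B}&\sigma_{ZZ\cdot B}\end{bmatrix}
\begin{bmatrix}\lambda_Y\\ \lambda_Z\end{bmatrix}=0.
$$

If $D(\Sigma)\neq0$, then $X=\epsilon$, and the first statement gives $\sigma_{YZ}=0$. ∎

This is the situation of Van Ommen (2024, Theorem 1), and his argument applies. Suppose that all covariance matrices of some acyclic linear structural equation model satisfy (1). As a function of the model's parameters, $D$ is rational, and it is not identically zero because the model contains $I$. So $D\neq0$ on a dense set of parameters, and by continuity the whole model lies in $\mathcal M_0$. Individual matrices can nevertheless lie outside $\mathcal M_0$.

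**Example 1.** Let $\epsilon_0,\dots,\epsilon_4$ be independent standard Gaussians, and put

$$
X=\epsilon_0,\quad Y=X+\epsilon_1,\quad Z=X+\epsilon_2,\quad A=2Y+Z+\epsilon_3,\quad B=Y+2Z+\epsilon_4 .
$$

This vector is regular, with

$$
\Sigma=\begin{bmatrix}1&1&1&3&3\\1&2&1&5&4\\1&1&2&4&5\\3&5&4&15&13\\3&4&5&13&15\end{bmatrix}.
$$

The first three statements of (1) hold by construction. The last two hold because $\sigma_{XY\cdot A}=\sigma_{XZ\cdot B}=1-3\cdot5/15=0$. Since $\sigma_{XY}=1$, this matrix lies on a spurious component.

## 3 Constructions

This section has three parts. We first show that discrete solutions of (1) make $X$ and $Y$ independent, provided that two particular pairs are full. We then show how independence statements can force a pair to be full. Finally, we combine the two.

### 3.1 Excluding the Spurious Component

Fix two values of $X$, and consider the likelihood ratios between them that $Y$ and $Z$ provide. The statement $X\perp Y\mid A$ requires that, given $A$, the evidence from $Y$ is cancelled by an average of the evidence from $Z$. So the evidence from $Z$ must vary more than that from $Y$. The statement $X\perp Z\mid B$ requires the opposite. Gaussians can meet both requirements because their likelihood ratios are unbounded.

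**Theorem 2.** *Let $X,Y,Z,A,B$ be discrete and satisfy (1). If $(Y,A)$ and $(Z,B)$ are full, then $X\perp YZ$.*

*Proof.* Given $x$ and $y$, choose $a$ with $p(x,a)>0$. Since $X\perp Y\mid A$ and $(Y,A)$ is full,

$$p(x,y,a)=p(x,a)\,p(y,a)/p(a)>0 .$$

So $(X,Y)$ is full, and by symmetry so is $(X,Z)$. Hence $p(x,y,z)=p(x)p(y\mid x)p(z\mid x)$ is positive everywhere.

Fix two values $x,x'$, and define the positive functions

$$
r(y)=\frac{p(y\mid x)}{p(y\mid x')},\qquad s(z)=\frac{p(z\mid x)}{p(z\mid x')}.
$$

We compute $p(y,a\mid x)$ in two ways. The fourth statement of (1) gives the left-hand side below, and the first two statements give the right-hand side:

$$
p(a\mid x)\,p(y\mid a)=p(y\mid x)\sum_z p(z\mid x)\,p(a\mid y,z).
$$

Both sides are positive, because $p(y,a)>0$ implies $p(a\mid y,z)>0$ for some $z$. Dividing by the same equation for $x'$, we find for all $y$ and $a$ that

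$$
\frac{p(a\mid x)}{p(a\mid x')}=r(y)\,m(y,a),\qquad\text{where }\;
m(y,a)=\frac{\sum_z p(z\mid x)\,p(a\mid y,z)}{\sum_z p(z\mid x')\,p(a\mid y,z)}. \tag{2}
$$

The number $m(y,a)$ is a weighted average of values of $s$, so it is at most $\max s$.

Let $y_+$ maximize $r$ and let $y_-$ minimize it. The left-hand side of (2) does not depend on $y$. So for every $a$,

$$
(\max r)\,m(y_+,a)=(\min r)\,m(y_-,a)\le(\min r)(\max s).
$$

Average this over $a$ with the weights $w(a)=\sum_z p(z\mid x')\,p(a\mid y_+,z)$, which sum to 1. By (2),

$$\sum_a w(a)\,m(y_+,a)=\sum_{a,z}p(z\mid x)\,p(a\mid y_+,z)=1 .$$

This proves the first of the inequalities

$$
\max r\le(\min r)(\max s),\qquad \max s\le(\min s)(\max r).
$$

The second follows by exchanging the roles of $(Y,A)$ and $(Z,B)$. Multiplying them gives $(\min r)(\min s)\ge1$.

Both $r$ and $s$ have mean 1 given $X=x'$, so both minima are at most 1. Hence both minima equal 1. As the means are taken with positive weights, $r\equiv s\equiv1$. Since $x$ and $x'$ were arbitrary, $p(y,z\mid x)$ does not depend on $x$. ∎

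**Corollary 3.** *The conditional independence structure of Example 1 is not realized by any strictly positive discrete distribution.*

The assumption on supports in Theorem 2 is needed. With $A=Y$ and $B=Z$, the last four statements of (1) hold trivially.

### 3.2 Forcing Full Support

An independent pair is full. We need statements that also force a pair to be full, but that allow a Gaussian pair to be strongly correlated.

A *ladder* of length $k$ under a pair $(S_0,T_0)$ consists of variables $U_i,S_i,T_i$ for $1\le i\le k$ such that

$$
S_{i-1}\perp U_i\mid S_i,\qquad T_{i-1}\perp U_i\mid T_i,\qquad S_{i-1}\perp T_{i-1}\mid U_i \tag{3}
$$

for each $i$, and such that $S_k\perp T_k$.

**Lemma 4.** *In a discrete vector, every pair that has a ladder under it is full.*

*Proof.* The pair $(S_k,T_k)$ is independent and hence full. Assume that $(S_i,T_i)$ is full, and let $s$ and $t$ be values of $S_{i-1}$ and $T_{i-1}$. Choose values $s'$ of $S_i$ and $t'$ of $T_i$ with $p(s,s')>0$ and $p(t,t')>0$. By assumption $p(s',t')>0$, so some value $u$ of $U_i$ has $p(s',t',u)>0$.

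The first statement of (3) gives $p(s,s',u)=p(s,s')p(s',u)/p(s')>0$, so $p(s,u)>0$. The second gives $p(t,u)>0$ in the same way. The third then gives $p(s,t,u)=p(s,u)p(t,u)/p(u)>0$. So $(S_{i-1},T_{i-1})$ is full, and the claim follows by induction. ∎

The pair at the foot of a Gaussian ladder has the identity as its correlation matrix. The next lemma shows that each step upwards can reduce the distance to perfect correlation by a constant factor.

**Lemma 5.** *Let $0\le\rho'<\rho<1$. Suppose that $\beta\in(0,1)$ satisfies $2\beta>1-\rho'$ and*

$$
2\beta\sqrt{\frac{\rho}{1-\beta}}\;<\;\sqrt{1-\rho}\,\Bigl(\sqrt{2\beta-1+\rho'}+\sqrt{1-\rho'}\Bigr). \tag{4}
$$

*Then there is a regular Gaussian vector $(S,T,U,S',T')$ with unit variances, $\sigma_{ST}=\rho$ and $\sigma_{S'T'}=\rho'$, in which*

$$S\perp U\mid S',\qquad T\perp U\mid T',\qquad S\perp T\mid U.$$

*Such a $\beta$ exists whenever $1-\rho'\le\frac{36}{25}(1-\rho)$.*

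The proof is in Appendix A.1.

**Corollary 6.** *If two coordinates of a regular Gaussian vector are positively correlated, then the vector has a regular Gaussian extension that contains a ladder under them.*

*Proof.* Rescale the two coordinates to unit variance, and let $\rho$ be their correlation. Choose $k$ with $(1-\rho)^{-1/k}\le36/25$, and put $\rho_i=1-(1-\rho)^{1-i/k}$. Then $\rho_0=\rho$ and $\rho_k=0$. For $i=1,\dots,k$, apply Lemma 5 to $(\rho_{i-1},\rho_i)$ and glue the result on along $(S_{i-1},T_{i-1})$. Later gluings do not change the law of earlier variables, so all statements in (3) hold. ∎

### 3.3 Forcing Independence

The spurious component of (1) contains solutions for every positive correlation between $X$ and $Y$.

**Lemma 7.** *Let $\tau,\rho\in(0,1)$ with $2\rho^2>1+\tau^2$. Then there is a regular Gaussian vector $(X,Y,Z,A,B)$ with unit variances that satisfies (1) and has $\sigma_{XY}=\tau$ and $\sigma_{YA}=\sigma_{ZB}=\rho$.*

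The proof is in Appendix A.2. We now come to the main result.

**Theorem 8.** *Every regular Gaussian vector $(\xi_1,\dots,\xi_n)$ has a regular Gaussian extension $(\xi_i)_{i\in N}$ with the following property. If a discrete vector $(\eta_i)_{i\in N}$ satisfies all conditional independences of the extension, then $\eta_1,\dots,\eta_n$ are mutually independent.*

*Proof.* We may assume unit variances. For each $j=2,\dots,n$, write $J=\{1,\dots,j-1\}$. We add variables so that the statements of the extension force $\eta_J\perp\eta_j$. Together, these $n-1$ conclusions give mutual independence.

If $\xi_J\perp\xi_j$, nothing needs to be added. Otherwise, let $Y=\xi_j$, and let $X$ be the linear form $\mathbb E[\xi_j\mid\xi_J]$ rescaled to unit variance. The correlation $\tau$ of $X$ and $Y$ is positive, and it is less than 1 by regularity. Choose $\rho<1$ as in Lemma 7, and glue on $Z,A,B$ along $(X,Y)$. Then use Corollary 6 to add ladders under $(Y,A)$ and $(Z,B)$.

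We check that (1) still holds when $X$ is replaced by the block $\xi_J$. By an invertible linear change of coordinates, $\xi_J$ corresponds to $(X,R)$ with $R$ uncorrelated with $X$. Then

$$\operatorname{Cov}(R,Y)=\operatorname{Cov}\bigl(R,\mathbb E[Y\mid\xi_J]\bigr)=0 .$$

The variables $Z,A,B$ are linear in $X$, $Y$ and fresh noise. Hence $R$ is independent of $(X,Y,Z,A,B)$, and each statement in (1) remains true with $(X,R)$ in place of $X$.

Now let $\eta$ satisfy all statements of the extension. By Lemma 4, its pairs corresponding to $(Y,A)$ and $(Z,B)$ are full. Applying Theorem 2 with the discrete variable $\eta_J$ in the role of $X$ gives $\eta_J\perp\eta_j$. ∎

Starting from any two correlated variables, we obtain the answer to Studený's question.

**Corollary 9.** *There is a regular Gaussian vector whose conditional independence structure is not realized by any discrete vector.*

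## 4 Other Notions of Realization

Our proof uses that probabilities are nonnegative and that the independences hold exactly. In this section, we show that Corollary 9 fails if either requirement is relaxed.

### 4.1 Complex Weights

Let $f$ be a complex function on a finite product space whose values sum to 1, and write $f_L$ for its margin on $L$. We call $f$ a *complex weight* if no margin has a zero. It *satisfies* the statement $(J,K,L)$ if

$$
f_{J\cup K\cup L}\,f_L=f_{J\cup L}\,f_{K\cup L}. \tag{5}
$$

Van Ommen (2024) evaluates Gaussian constraints over a finite field, where positive definiteness plays no role. The same step turns any covariance matrix into a complex weight. Independence structures of matrices over arbitrary fields are studied by Boege (2022), and related finite analogues of Gaussians appear in Gross and Walter (2013).

**Theorem 10.** *The conditional independence structure of every regular Gaussian vector is realized by a complex weight.*

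*Proof.* Consider the subring of $\mathbb R$ generated by $1/2$, the entries of $\Sigma$, and the inverses of the nonzero minors of $\Sigma$. This ring is finitely generated, so its quotient by a maximal ideal is a finite field $\mathbb F$, of odd characteristic. The image $\bar\Sigma$ of $\Sigma$ has exactly the same vanishing minors as $\Sigma$.

Let $\chi$ be a nontrivial additive character of $\mathbb F$. For $x\in\mathbb F^N$, put

$$
f(x)=|\mathbb F|^{-|N|}\sum_{t\in\mathbb F^N}\chi\bigl(\tfrac12t^T\bar\Sigma t-t^Tx\bigr).
$$

Summing over $x_i$ forces $t_i=0$. So $f$ sums to 1, and each margin $f_M$ has the same form with $\bar\Sigma_M$ in place of $\bar\Sigma$. Completing the square gives

$$
f_M(x)=\gamma_M\,\chi\bigl(-\tfrac12x^T(\bar\Sigma_M)^{-1}x\bigr)
$$

for a constant $\gamma_M$. This constant is nonzero because $f_M$ sums to 1.

Take $M=J\cup K\cup L$, and let $C$ be the $(J,K)$ block of $(\bar\Sigma_M)^{-1}$. Equation (5) holds iff $f_M$ is the product of a function of $x_{J\cup L}$ and a function of $x_{K\cup L}$. This is the case if $C=0$. Conversely, such a factorization implies $\chi(x_J^TCx_K)=1$ for all $x_J$ and $x_K$, and hence $C=0$.

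The entries of $C$ are ratios of minors, up to sign. So $C=0$ iff the corresponding block of $(\Sigma_M)^{-1}$ vanishes. ∎

In particular, the discrete implications of Section 3 cannot be proved for all ranges by polynomial manipulation of the equations (5), even if division by margins is allowed.

### 4.2 Approximate Independence

Quantize each coordinate of a regular Gaussian vector along increasingly fine finite partitions that generate the Borel sets. For every subvector, the relative entropy between its joint law and the product of its marginals then converges to its finite Gaussian value. Every conditional mutual information is a signed sum of four such quantities, so it converges as well.

Apply this to the extension of a correlated pair given by Theorem 8. We obtain discrete vectors that satisfy all premises up to an arbitrarily small conditional mutual information, while the mutual information of the pair stays bounded away from zero. So no bound on the latter that is uniform in the ranges can tend to zero with the errors in the premises.

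## 5 An Explicit Counterexample

To obtain a small example, we take $\tau=1/6$ and $\rho=0.72$ in Lemma 7. This is allowed because $2\rho^2=1.0368>37/36$. Table 1 gives three applications of Lemma 5 that lead from correlation $0.72$ down to $0$.

**Table 1:** Parameters of a ladder of length three, with the two sides of inequality (4) rounded to three decimals.

| $\rho$ | $\rho'$ | $\beta$ | left-hand side | right-hand side |
|---|---|---|---|---|
| 0.72 | 0.59 | 0.24 | 0.467 | 0.479 |
| 0.59 | 0.38 | 0.35 | 0.667 | 0.685 |
| 0.38 | 0 | 0.55 | 1.011 | 1.036 |

Each of the two ladders adds nine variables and ten statements. Together with Theorem 2 and Lemma 4, this gives the following.

**Corollary 11.** *Consider the 25 statements on 23 variables that consist of (1) and of ladders of length three under $(Y,A)$ and $(Z,B)$. They imply $X\perp Y$ for all discrete vectors. They are satisfied by a regular Gaussian vector in which $X$ and $Y$ have correlation $1/6$.*

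## 6 Discussion and Future Work

We do not claim that 23 is the least number of variables for which a counterexample exists. Eighteen of the variables serve only to control supports, and a more economical way of doing so may be possible.

Our results concern finite ranges, as Studený's question does. Lemma 4 also holds for countable ranges, but the proof of Theorem 2 needs bounded likelihood ratios. We do not know whether every regular Gaussian structure can be realized by countably valued variables.

By Lemma 1, the Gaussian solutions of (1) in which $X$ and $Y$ are dependent stay away from the identity. This suggests a refined version of the question. If a structure is realized by correlation matrices arbitrarily close to the identity, must it have a discrete realization?

## 7 Conclusion

We have shown that some regular Gaussian conditional independence structures have no discrete realization. Hence neither of the two standard classes of structures contains the other, and an inference rule that is valid for all discrete variables can fail for Gaussians. Every dependence in a regular Gaussian vector gives rise to such a failure once suitable auxiliary variables are added.

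## References

- G. Birkhoff. Extensions of Jentzsch's theorem. *Transactions of the American Mathematical Society*, 85, 1957.
- T. Boege. *The Gaussian Conditional Independence Inference Problem*. PhD thesis, Otto-von-Guericke-Universität Magdeburg, 2022.
- T. Boege. Selfadhesivity in Gaussian conditional independence structures. *International Journal of Approximate Reasoning*, 163, 2023.
- T. Boege. On the Intersection and Composition properties of conditional independence. Preprint, 2025.
- T. H. Chan. Balanced information inequalities. *IEEE Transactions on Information Theory*, 49, 2003.
- D. Geiger and J. Pearl. On the logic of causal models. In *Uncertainty in Artificial Intelligence 4*, 1990.
- D. Gross and M. Walter. Stabilizer information inequalities from phase space distributions. *Journal of Mathematical Physics*, 54, 2013.
- T. Kaced and A. Romashchenko. Conditional information inequalities for entropic and almost entropic points. *IEEE Transactions on Information Theory*, 59, 2013.
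- T. Kaced, A. Romashchenko and N. Vereshchagin. Conditional information inequalities and combinatorial applications. *IEEE Transactions on Information Theory*, 64, 2018.
- R. Lněnička and F. Matúš. On Gaussian conditional independence structures. *Kybernetika*, 43, 2007.
- F. Matúš. Conditional independences among four random variables III: Final conclusion. *Combinatorics, Probability and Computing*, 8, 1999.
- C. Meek. Strong completeness and faithfulness in Bayesian networks. In *Uncertainty in Artificial Intelligence*, 1995.
- T. van Ommen. Efficiently deciding algebraic equivalence of bow-free acyclic path diagrams. In *Uncertainty in Artificial Intelligence*, 2024.
- T. van Ommen and M. Drton. Graphical representations for algebraic constraints of linear structural equations models. In *Probabilistic Graphical Models*, 2022.
- M. Studený. Conditional independence relations have no finite complete characterization. In *Transactions of the 11th Prague Conference*, 1992.
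- M. Studený. *Probabilistic Conditional Independence Structures*. Springer, 2005.

## Appendix A: Additional Proofs

### A.1 Proof of Lemma 5

Put $\alpha=\sqrt{1-\beta}$ and $c=\sqrt\rho/\alpha$. For a number $h$ to be chosen below, consider the symmetric matrix with unit diagonal and entries

$$
\begin{aligned}
&\sigma_{ST}=\rho, &&\sigma_{SU}=\sigma_{TU}=\sqrt\rho, &&\sigma_{SS'}=\sigma_{TT'}=c,\\
&\sigma_{S'T'}=\rho', &&\sigma_{S'U}=\sigma_{T'U}=\alpha, &&\sigma_{ST'}=\sigma_{TS'}=\alpha\sqrt\rho+h .
\end{aligned}
$$

We have $\sigma_{SU}=\sigma_{SS'}\sigma_{S'U}$, $\sigma_{TU}=\sigma_{TT'}\sigma_{T'U}$ and $\sigma_{ST}=\sigma_{SU}\sigma_{UT}$. So the three statements hold as soon as the matrix is positive definite.

The Schur complement with respect to $U$ is invariant under exchanging $(S,S')$ with $(T,T')$. Its entries are

$$
\begin{aligned}
&\sigma_{SS\cdot U}=1-\rho, &&\sigma_{S'S'\cdot U}=\beta, &&\sigma_{SS'\cdot U}=c\beta,\\
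&\sigma_{ST\cdot U}=0, &&\sigma_{S'T'\cdot U}=\beta-1+\rho', &&\sigma_{ST'\cdot U}=h .
\end{aligned}
$$

In the coordinates $(S\pm T)/\sqrt2$ and $(S'\pm T')/\sqrt2$, it is block diagonal with blocks

$$
\begin{bmatrix}1-\rho&c\beta+h\\c\beta+h&2\beta-1+\rho'\end{bmatrix}
\qquad\text{and}\qquad
\begin{bmatrix}1-\rho&c\beta-h\\c\beta-h&1-\rho'\end{bmatrix}.
$$

All diagonal entries are positive. Let $g_+=\sqrt{(1-\rho)(2\beta-1+\rho')}$ and $g_-=\sqrt{(1-\rho)(1-\rho')}$. The blocks are positive definite iff $|c\beta+h|<g_+$ and $|c\beta-h|<g_-$.

Inequality (4) says that $\theta=2c\beta/(g_++g_-)$ is less than 1. Take $h=\theta g_+-c\beta$. Then $c\beta+h=\theta g_+$ and $c\beta-h=\theta g_-$, so both blocks are positive definite.

For the final claim, write $1-\rho'=\kappa(1-\rho)$ with $1<\kappa\le36/25$, and take $\beta=\frac45(1-\rho)$. Then $2\beta>1-\rho'$. Since $1-\beta>\rho$, the left-hand side of (4) is less than $\frac85(1-\rho)$. The right-hand side equals

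$$(1-\rho)\Bigl(\sqrt{\tfrac85-\kappa}+\sqrt\kappa\Bigr).$$

The second factor is concave in $\kappa$. It exceeds $\frac85$ at $\kappa=1$ and equals $\frac25+\frac65=\frac85$ at $\kappa=36/25$. So it is at least $\frac85$ on the whole interval, and (4) holds. ∎

### A.2 Proof of Lemma 7

Start from a Gaussian pair $(X,Y)$ with unit variances and correlation $\tau$. Put $Z=\tau X+\sqrt{1-\tau^2}\,\epsilon$ for an independent standard Gaussian $\epsilon$. Then $(X,Y,Z)$ is regular, $Y\perp Z\mid X$, and $\sigma_{YZ}=\tau^2$. Moreover,

$$
\mathbb E[X\mid Y,Z]=\frac{\tau}{1+\tau^2}(Y+Z).
$$

Specify a correlation matrix for $(Y,Z,A)$ by

$$
\sigma_{YZ}=\tau^2,\qquad\sigma_{YA}=\rho,\qquad\sigma_{ZA}=\frac{1+\tau^2}{\rho}-\rho .
$$

Its leading principal minors are $1$, $1-\tau^4$ and

$$
1-\tau^4-\sigma_{YA}^2-\sigma_{ZA}^2+2\tau^2\sigma_{YA}\sigma_{ZA}
=\frac{(1+\tau^2)(1-\rho^2)(2\rho^2-1-\tau^2)}{\rho^2}.
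$$

All three are positive, so we can glue $A$ on along $(Y,Z)$. This gives $X\perp A\mid YZ$, and therefore

$$
\sigma_{XA}=\frac{\tau}{1+\tau^2}(\sigma_{YA}+\sigma_{ZA})=\frac\tau\rho .
$$

Thus $\sigma_{XY}=\sigma_{XA}\sigma_{AY}$, which is $X\perp Y\mid A$. Gluing on $B$ in the same way, with $Y$ and $Z$ exchanged, gives the two remaining statements. ∎
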